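# An angle threshold for accelerating GMRES by directional Kronecker splitting of time-dependent linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix splitting Kronecker product (MSKP) method separates time from space, and its parameters can be tuned or learned. We study how much can be gained when space is also split, into $d\ge2$ directions. The eigenvalues have modulus between $1$ and $\kappa$. They lie in sectors of half-angle $\vartheta$ in time and $\theta$ in space, where $0<\theta\le\vartheta\le\pi/2$ and $\theta<\pi/2$. We admit every fixed preconditioner built from $r$ shifted solves or products per direction, with parameters depending arbitrarily on $\kappa$ and the angles. Iterations are counted in the worst case over normal matrices. Let $\Theta=\vartheta+(d-1)\theta$. If $\Theta>\pi$, no such preconditioner speeds up GMRES by more than a factor $C^r$, with $C$ independent of $\kappa$, and the exponential dependence on $r$ is necessary. If $\Theta<\pi$, we construct one that needs at most $C(r\kappa^{1/r})^C$ iterations. For stationary iterations of MSKP type, the corresponding threshold is $\Theta=\pi/2$.

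**AMS subject classifications:** 65F08, 65F10, 65F45, 65M22, 30C85.

**Key words:** Time-dependent linear systems, Kronecker product splitting, Preconditioning, GMRES, Lower bounds.

## 1. Introduction

We are concerned with time-dependent linear systems (TDLSs)
$$
\dot U(t)=-KU(t)+g(t),\qquad K=K_1\oplus\cdots\oplus K_d, \tag{1.1}
$$
where $\oplus$ is the Kronecker sum. Separable convection-diffusion equations have this form after spatial discretization. So does the differential Sylvester matrix equation, with $d=2$. A boundary value method (BVM) [2] turns (1.1) into one large linear system with a time index and $d$ spatial indices.

Chen's splittings [3, 4] precondition this system by the Kronecker product of a time factor and a space factor. Jiang, Zhang and Zhou [1] added a relaxation parameter to obtain the MSKP method, and predicted its three parameters by multitask kernel learning. They report large speedups over GMRES for the differential Sylvester equation, and they propose learning whole iteration schemes as future work. Each MSKP step, however, still solves shifted systems with the full matrix $K$. For the Sylvester equation these are algebraic Sylvester equations. The natural improvement is to solve only with the small matrices $K_i$.

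For two directions, the classical theory of alternating direction implicit (ADI) methods shows that a few well-chosen shifts greatly weaken the dependence on the condition number [5]. With more directions, obstructions appear. Hundsdorfer [7] showed that the Douglas scheme [6] with $d+1$ terms is stable on unbounded sectors of half-angle $\theta$ only if $d\theta\le\pi/2$. Iterations based on approximate factorization have similar restrictions [8]. Ryu [9], Malitsky and Tam [10], and Morin, Banert and Giselsson [11] proved lower bounds on the storage of stationary splittings for monotone operators. On the positive side, exponential sums [12] and tensor ADI methods [13] handle many directions, using a number of terms or shifts that grows with the condition number.

None of these obstructions limits the strategy of [1]. Its parameters are chosen anew for each problem size, so stability on unbounded sectors is not required. The splitting is also used inside GMRES, which stores arbitrarily many vectors and can converge when the splitting itself diverges. We know of no earlier result that rules out a polynomial speedup in this setting.

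In this work we locate the point at which the strategy stops working. Suppose that $d\ge2$ and that the spectra lie in sectors truncated to $1\le|z|\le\kappa$. The half-angles are $\vartheta$ in time and $\theta$ in space, with $0<\theta\le\vartheta\le\pi/2$ and $\theta<\pi/2$. We count iterations in the worst case over normal matrices and set
$$
\Theta=\vartheta+(d-1)\theta .
$$
GMRES without a preconditioner halves the residual in $O(\kappa^{\eta})$ steps, where $\eta=\pi/(2\pi-2\vartheta)$. For $\Theta>\pi$ we prove that it still needs $C^{-r}\kappa^{\eta}$ steps with any fixed preconditioner that uses $r$ shifted solves or products per direction (Theorem 3.6). Lowering the exponent at all therefore takes order $\log\kappa$ such operations per step. For $\Theta<\pi$, a bounded number of solves makes the exponent as small as desired (Theorem 4.3). The stationary iteration has the same kind of transition at $\Theta=\pi/2$. We do not treat the two cases of equality.

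The link between GMRES and potential theory is classical [14]. Describing a polynomial by its dominant monomials is an idea from the theory of amoebas [15]. Our construction uses Douglas products [6, 7] and quadrature of Laplace integrals [12]. The main new step is an extremal argument. It shows that a substantial reduction of the condition number forces the preconditioned spectrum to contain a circular arc of half-angle almost $\Theta$.

Section 2 defines the preconditioners and collects classical tools. Section 3 proves the lower bounds, and Section 4 gives the construction. Section 5 specializes the results to standard TDLSs. Section 6 concludes with open questions.

## 2. Directional splitting of TDLSs

In this section we fix the class of problems and the class of methods.

### 2.1. The discrete system

A BVM with step size $\tau$ gives a system with matrix $A\otimes I+\tau B\otimes K$. As in the convergence theorem of [1], we assume that $B$ is nonsingular. After multiplication by $B^{-1}\otimes I$ and a positive scalar, the system becomes
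$$
Q\boldsymbol u=\boldsymbol b,\qquad Q=Z_0+Z_1+\cdots+Z_d .
$$
Here $Z_0$ is a multiple of $B^{-1}A$ acting on the time index, and $Z_i$ is a multiple of $K_i$ acting on the $i$-th spatial index. These matrices commute.

Throughout the paper,
$$
d\ge2,\qquad 0<\theta\le\vartheta\le\pi/2,\qquad \theta<\pi/2,\qquad \kappa\ge e^3. \tag{2.1}
$$
Put $\theta_0=\vartheta$ and $\theta_i=\theta$ for $i\ge1$. Let $\Sigma_\varphi=\{\xi\ne0:|\arg\xi|\le\varphi\}$. We assume that the spectrum of $Z_i$ lies in
$$
\Omega_i=\{\xi\in\Sigma_{\theta_i}:1\le|\xi|\le\kappa\}.
$$
We write $\Omega=\Omega_0\times\cdots\times\Omega_d$ and $s(z)=z_0+\cdots+z_d$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d,\vartheta,\theta$ and may change from line to line.

### 2.2. Directional preconditioners

For $r\ge1$, let $\mathcal R_r$ be the set of rational functions
$$
a(z)=\frac{P(z_0,\dots,z_d)}{q_0(z_0)\cdots q_d(z_d)},
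$$
where $P$ and the $q_i$ have complex coefficients and degree at most $r$ in each variable, and $q_i$ has no zero in $\Omega_i$. We use $a(Z)=a(Z_0,\dots,Z_d)$ as an approximate inverse of $Q$. The preconditioned matrix is $F(Z)$, where
$$
F=s\,a .
$$

Consider any procedure that forms fixed linear combinations and performs, for each $i$, at most $r$ products with $Z_i$ or solves with matrices $Z_i+\sigma I$, $-\sigma\notin\Omega_i$. It computes $a(Z)$ for some $a\in\mathcal R_r$. Indeed, over a common denominator, each operation in direction $i$ raises the degrees in $z_i$ by at most one. The shifts and coefficients may depend on $\Omega$ in any way. For comparison, MSKP corresponds, up to scaling, to $d=1$, $r=1$ and
$$
a(z)=\frac{(\alpha+\beta)(2-\omega)}{2(z_0+\alpha)(z_1+\beta)}.
$$

We define two iteration counts, each equal to $\infty$ if no suitable $k$ exists:

- $\mathrm{IT_G}(a)$ is the least $k$ for which some polynomial $p$ of degree at most $k$ satisfies $p(0)=1$ and $|p(F)|\le1/2$ on $\Omega$.
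- $\mathrm{IT_S}(a)$ is the least $k$ for which $|1-F|^k\le1/2$ on $\Omega$.

The second count belongs to the stationary iteration $\boldsymbol u^{(k+1)}=\boldsymbol u^{(k)}+a(Z)(\boldsymbol b-Q\boldsymbol u^{(k)})$. The first is the worst-case GMRES count, by the following version of a result in [16, 17].

**Lemma 2.1.** *Suppose that $F\ne0$ on $\Omega$. Then $\mathrm{IT_G}(a)$ is the least $k$ such that $k$ steps of GMRES for $F(Z)$ halve every initial residual, for all normal matrices $Z_i$ of any sizes with spectra in $\Omega_i$.*

*Proof.* Let $\varepsilon_k=\min_p\max_\Omega|p(F)|$, over $\deg p\le k$ and $p(0)=1$. For normal matrices the relative residual after $k$ steps is at most $\varepsilon_k$.

Conversely, the minimax theorem gives a probability measure $\mu$ on $\Omega$ with $\int|p(F)|^2d\mu\ge\varepsilon_k^2$ for all such $p$. Only finitely many moments of $\mu$ are involved, so by Carathéodory's theorem we may take its support finite. Choose diagonal matrices whose joint spectrum contains this support, and a residual whose components are the square roots of the weights. Its relative residual after $k$ steps is at least $\varepsilon_k$. ∎

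**Remark 2.2.** The value $\vartheta=\pi/2$ corresponds to the half-plane hypothesis on $B^{-1}A$ in [1]. It also arises from an actual time discretization. For the trapezoidal rule, $B^{-1}A$ is lower triangular Toeplitz with symbol $2(1-\xi)/(1+\xi)$, which maps the unit disc onto the right half-plane. For rational $f$, the supremum of $\|f(B^{-1}A)\|_2$ over all numbers of time steps is therefore $\sup_{\operatorname{Re}z>0}|f(z)|$. Suppose that $p(0)=1$ and $\|p(F(Z))\|_2\le1/2$ for all numbers of steps and all normal spatial matrices in our class. Then $\deg p\ge\mathrm{IT_G}(a)$, with $\vartheta=\pi/2$.

### 2.3. Tools from complex analysis

**Lemma 2.3** ([18, 19, 20, 21]).

1. *(Bloch's theorem [18].) There is an absolute constant $b>0$ such that, if $f$ is holomorphic in $|\zeta-\zeta_0|<\rho$, its image contains a disc of radius $b\rho|f'(\zeta_0)|$.*
2. *(Bernstein–Walsh inequality, with capacity at least a quarter of the diameter [19].) Let $E$ be a continuum in $|\xi|\le\rho$ of diameter at least $\rho/2$. Then every polynomial $p$ satisfies $|p(\xi)|\le16^{\deg p}\max_E|p|$ for $|\xi|\le\rho$.*
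3. *(Tsuji's inequality [20, Theorem III.67].) Let $E$ be a continuum with $0\notin E$ that meets each circle $|\xi|=e^\lambda$, $\lambda_1\le\lambda\le\lambda_2$, where $\lambda_2-\lambda_1\ge1$. Let $w(\lambda)$ be the angular measure of the intersection, and let $\rho\ge e^{\lambda_2}$. In the component of $\{|\xi|<\rho\}\setminus E$ containing $0$, the harmonic measure at $0$ of the circle $|\xi|=\rho$ is at most an absolute constant times*
$$
\exp\Big(-\int_{\lambda_1}^{\lambda_2-1}\frac{\pi\,d\lambda}{2\pi-w(\lambda)}\Big).
$$
4. *(Faber polynomials [21].) If the boundary of a closed Jordan domain $E$ has total rotation $V$, then its Faber polynomials are bounded by $V/\pi$ on $E$.*

Put $\eta(\varphi)=\pi/(2\pi-2\varphi)$. The next estimate is of a standard type [14].

**Lemma 2.4.** *Suppose that $F(\Omega)\subset E=\{\xi\in\Sigma_\varphi:\rho_1\le|\xi|\le\rho_2\}$, where $0<\varphi<\pi$ and $0<\rho_1<\rho_2$. Then*
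$$
\mathrm{IT_G}(a)\le C_\varphi(\rho_2/\rho_1)^{\eta(\varphi)}.
$$
*If $\varphi<\pi/2$, then some positive multiple of $a$ has $\mathrm{IT_S}\le C_\varphi\,\rho_2/\rho_1$.*

*Proof.* Scale so that $\rho_1=1$. Let $g_E$ be the Green function of the complement of $E$ with pole at infinity. It is at least the Green function of the full circular sector $\overline{\Sigma}_\varphi\cap\{|\xi|\le\rho_2\}$. The map $\xi\mapsto(-\xi/\rho_2)^{\eta(\varphi)}$ straightens the exterior angle at the vertex. Hopf's lemma then gives $g_E(-1/2)\ge c_\varphi\rho_2^{-\eta(\varphi)}$. Harnack's inequality in the unit disc gives $g_E(0)\ge g_E(-1/2)/3$.

The total rotation of $\partial E$ is at most $6\pi$, so the Faber polynomial $p_k$ is bounded by $6$ on $E$. By the maximum principle it differs by at most $7$, outside $E$, from the $k$-th power of the exterior conformal map. Thus $|p_k/p_k(0)|\le1/2$ on $E$ once $e^{kg_E(0)}\ge19$.

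For the last assertion take $\gamma=\rho_2^{-1}\cos\varphi$. Then $|1-\gamma F|^2\le1-\gamma|F|\cos\varphi$. ∎

On $\Omega$ we have $s\in\Sigma_\vartheta$ and $d\cos\theta\le|s|\le(d+1)\kappa$. Hence GMRES without a preconditioner satisfies
$$
\mathrm{IT_G}(1)\le C\kappa^{\eta(\vartheta)}. \tag{2.2}
$$

## 3. Lower bound analysis

In this section we prove the lower bounds. The product $a=\prod_i(z_i+\alpha)^{-1}$ illustrates the mechanism. It can improve the order of the condition number only if $\alpha\ll\kappa$. In that case $\Omega$ has a region where $\alpha\ll|z_i|\ll|z_1|$ for all $i\ne1$. There $F\approx1/(z_0z_2\cdots z_d)$, whose argument ranges over $[-\Theta,\Theta]$. We show that every $a\in\mathcal R_r$ faces the same alternative.

### 3.1. Local structure of a preconditioner

In this subsection, $a\in\mathcal R_r$ satisfies
$$
F(\Omega)\text{ contains no circle }\{|\xi|=\rho\}\text{ with }\rho\ge0. \tag{3.1}
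$$
In particular $F\ne0$ on $\Omega$. By the maximum principle, (3.1) holds whenever $\mathrm{IT_G}(a)<\infty$.

Let $L=\log\kappa$ and $J=[1,L-1]$. Exponentials of vectors are taken componentwise, and $|X|$ is the Lebesgue measure of $X\subset\mathbb R$. For $t\in J^{d+1}$ define
$$
\Phi(t)=\log|a(e^t)|,\qquad \Psi(t)=\log|F(e^t)|=\Phi(t)+\log s(e^t).
$$

**Lemma 3.1.** *There is an integer $\Lambda\ge1$, depending only on $\theta$, such that all partial derivatives of $\Phi$ and $\Psi$ are bounded by $\Lambda$ on $J^{d+1}$.*

*Proof.* Fix $t$ and $i$. With the other variables fixed, $\log F(e^\zeta)$ has a holomorphic branch in the disc $|\zeta_i-t_i|<\min(1,\theta)$. By (3.1) its image contains no vertical segment of length $2\pi$, hence no disc of radius greater than $\pi$. Lemma 2.3(1) gives $|\partial_i\Psi|\le\pi/(b\min(1,\theta))$. Finally, $0\le\partial_i\log s(e^t)\le1$. ∎

The next lemma bounds $a$ on full circles, although (3.1) concerns only sectors.

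**Lemma 3.2.** *There is a union $G\subset J$ of at most $Cr$ closed intervals, with $|J\setminus G|\le Cr$, that has the following properties. No $q_i$ vanishes on a circle of radius $e^x$ with $x\in G$. Moreover,*
$$
|a(z)|\le Ce^{\Phi(t)}\qquad\text{if }t\in G^{d+1}\text{ and }|z_i|=e^{t_i}\text{ for all }i .
$$

*Proof.* The *mark* of a point $v\in\mathbb C\cup\{\infty\}$ is the point of $J$ nearest to $\log|v|$. List the marks of all zeros of $q_0,\dots,q_d$, with multiplicity. Add $r$ copies of $L-1$ and one copy of $1$. Call the list $b_1,\dots,b_m$, so that $m\le(d+3)r$, and set
$$
G=\Big\{x\in J:\sum_j e^{-|x-b_j|/2}\le\tfrac1{10}\Big\}.
$$
The sum is convex between consecutive marks, so $G$ consists of at most $m$ intervals. Its integral is at most $4m$, so $|J\setminus G|\le40m$. Points of $G$ have distance at least $\log100$ from every listed mark, which gives the statement about the $q_i$.

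Fix $x\in G$. Let $f$ be a polynomial of degree at most $r$ divided by one of the $q_i$. We claim that
$$
\max_{|z|=e^x}|f(z)|\le C\max_{y\in J}|f(e^y)|e^{-\Lambda|y-x|}. \tag{3.2}
$$

Write $[\rho_1,\rho_2]=e^J$. The function $\chi(z)=\sqrt{(\rho_1-z)/(\rho_2-z)}$ maps the complement of this segment in the sphere onto the right half-plane. The Green function with pole $v$ therefore satisfies
$$
g(z,v)=\log\left|\frac{\chi(z)+\overline{\chi(v)}}{\chi(z)-\chi(v)}\right|\le\log\frac{1+u}{1-u},
\qquad u=\min\left(\left|\frac{\chi(z)}{\chi(v)}\right|,\left|\frac{\chi(v)}{\chi(z)}\right|\right).
$$
For $|z|=e^x$, the number $|\chi(z)|^2$ lies between $e^x/(2\rho_2)$ and $2e^x/\rho_2$. Let $v$ have mark $y$ with $|y-x|\ge\log100$. If $y<x$, then $|\chi(v)|^2\le4e^y/\rho_2$. If $y>x$, then $|\chi(v)|^2\ge e^y/(4\rho_2)$. In both cases $u\le3e^{-|x-y|/2}\le0.3$, and so
$$
g(z,v)\le3u\le9e^{-|x-y|/2}. \tag{3.3}
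$$

Now let
$$
\tilde f(z)=f(z)\left(\frac{e^xz}{(z+100e^x)^2}\right)^{\Lambda}.
$$
On $[\rho_1,\rho_2]$, $|\tilde f|$ is at most the maximum on the right of (3.2). The poles of $\tilde f$ are among the zeros of $q_i$, the point $\infty$ counted $r$ times, and $-100e^x$ counted $2\Lambda$ times. By (3.3), their Green functions sum to at most $1+2\Lambda$ on $|z|=e^x$. The maximum principle for $\log|\tilde f|-\sum_v g(\cdot,v)$ proves (3.2), with $C=e^{1+2\Lambda}101^{2\Lambda}$.

By Lemma 3.1, $|a(e^y)|\le e^{\Phi(t)}\prod_ie^{\Lambda|y_i-t_i|}$ for $y\in J^{d+1}$. Applying (3.2) to one variable after another completes the proof. ∎

We now introduce a parameter $H\ge H_0$, where $H_0\ge3$ is a sufficiently large constant. Constants $C$ do not depend on $H$. Put
$$
\Gamma=\{\gamma\in\mathbb Z^{d+1}:\|\gamma\|_\infty\le\Lambda\},\qquad
D=3\big((\#\Gamma)^2+(d+1)^2\big)H,\qquad D_1=6(d+1)(\Lambda+1)D .
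$$

Remove a piece of length $H$ from both ends of each component of $G$. Keep the remaining interval if its length is at least $6D_1$. We call the intervals that are kept *cores*, and list them from left to right as $I_l=[x_l,y_l]$, $l=1,\dots,R$. Then
$$
R\le Cr,\qquad \Big|J\setminus\bigcup_lI_l\Big|\le CHr. \tag{3.4}
$$

A *box* is a product $\Pi=I_{l_0}\times\cdots\times I_{l_d}$ of cores. Let $\hat\Pi$ be the product of the corresponding components of $G$. On the polyannulus over $\hat\Pi$, the function $a$ has a Laurent expansion $\sum_\gamma c_\gamma z^\gamma$. For $\gamma\in\Gamma$ with $c_\gamma\ne0$ define
$$
f_\gamma(t)=\log|c_\gamma|+\gamma\cdot t,\qquad
\Phi_\Pi=\max_\gamma f_\gamma,\qquad
\Psi_\Pi(t)=\Phi_\Pi(t)+\max_it_i .
$$
The functions $\Phi_\Pi$ and $\Psi_\Pi$ are convex. A point $t\in\Pi$ is *regular of type $(\gamma,j)$* if $f_\gamma(t)$ exceeds every other $f_{\gamma'}(t)$ by at least $H$, and $t_j$ exceeds every other coordinate by at least $H$. Its *exponent* is $\delta=\gamma+\boldsymbol e_j$, where $\boldsymbol e_j$ is the $j$-th unit vector.

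**Lemma 3.3.** *There are constants $C_0,C_1$ such that the following hold in every box $\Pi$, with $\varepsilon_H=C_0e^{-H}$.*

1. *$|\Phi-\Phi_\Pi|\le C_1$ and $|\Psi-\Psi_\Pi|\le C_1$ on $\Pi$.*
2. *Every axis-parallel cube of side $D$ in $\Pi$ contains a regular point. If $t$ is regular of type $(\gamma,j)$, $v\in\Pi$ and $\|t-v\|_\infty\le3D$, then*
$$
f_\gamma(v)\ge\Phi_\Pi(v)-D_1,\qquad f_\gamma(v)+v_j\ge\Psi_\Pi(v)-D_1,\qquad|\Psi_\Pi(t)-\Psi_\Pi(v)|\le D_1 .
$$
3. *Let $t$ be regular with exponent $\delta\ne0$, and let $W=\sum_i|\delta_i|\theta_i$. Then $F(\Omega)$ contains an arc $\{\xi e^{\mathrm i\psi}:|\psi|<W-\varepsilon_H\}$ with $\log|\xi|=\Psi_\Pi(t)$.*

*Proof.* (1) Cauchy's estimate and Lemma 3.2 give $|c_\gamma|e^{\gamma\cdot t}\le Ce^{\Phi(t)}$ for all $\gamma\in\mathbb Z^{d+1}$ and $t\in\hat\Pi$. Given $t\in\Pi$, apply this after shifting $t_i$ by $H\operatorname{sgn}\gamma_i$ for each $i$ with $|\gamma_i|>\Lambda$. By Lemma 3.1,
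$$
|c_\gamma|e^{\gamma\cdot t}\le Ce^{\Phi(t)}\prod_ie^{-H(|\gamma_i|-\Lambda)_+}.
$$
Summing geometric series gives
$$
\sum_{\gamma\notin\Gamma}|c_\gamma e^{\gamma\cdot\zeta}|\le Ce^{-H}e^{\Phi(t)}\qquad\text{if }\|\operatorname{Re}\zeta-t\|_\infty\le2. \tag{3.5}
$$
Thus $\Phi_\Pi\le\Phi+C$ and $e^\Phi\le\#\Gamma\,e^{\Phi_\Pi}+Ce^{-H}e^\Phi$. For large $H_0$ this proves the first bound. The second follows from $0\le\log s(e^t)-\max_it_i\le\log(d+1)$.

(2) The points that are not regular lie in at most $(\#\Gamma)^2+(d+1)^2$ slabs $\{|n\cdot t-\text{const}|<H\}$, each with a nonzero integer vector $n$. One slab covers at most a fraction $2H/D$ of the cube, so together they cover at most two thirds of it. For the inequalities, note that each function involved changes by at most $D_1/2$ between $t$ and $v$.

(3) Regularity, (3.5) and part (1) show that, for $\|\operatorname{Re}\zeta-t\|_\infty\le2$,
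$$
a(e^\zeta)=c_\gamma e^{\gamma\cdot\zeta}(1+O(e^{-H})),\qquad s(e^\zeta)=e^{\zeta_j}(1+O(e^{-H})).
$$
Hence $F(e^\zeta)=c_\gamma\exp(\delta\cdot\zeta+\mathcal E(\zeta))$, with $\mathcal E$ holomorphic and $|\mathcal E|\le\varepsilon_H$.

Put $\zeta_i=t_i+u\,\theta_i\operatorname{sgn}(\delta_i)/W$, where $|\operatorname{Re}u|\le W$ and $|\operatorname{Im}u|\le W$. Then $e^\zeta\in\Omega$ and $\delta\cdot\zeta=\delta\cdot t+u$. By Rouché's theorem, $u+\mathcal E(\zeta)$ takes every value $\mathrm i\psi$ with $|\psi|<W-\varepsilon_H$ in this square. Take $\xi=c_\gamma e^{\delta\cdot t}$. ∎

### 3.2. The condition number

Write $\boldsymbol 1=(1,\dots,1)$.

**Theorem 3.4.** *Assume (2.1), and let $0<\varphi\le\pi$ and $\varphi<\Theta$. Let $a\in\mathcal R_r$, and suppose that $F(\Omega)$ contains no set $\{\xi e^{\mathrm i\psi}:|\psi|\le\varphi\}$ with $\xi\in\mathbb C$. Then there is $t^*\in J^{d+1}$ with*
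$$
\max_{i\ge1}t_i^*=L-1,\qquad\Psi(t^*)-\Psi(\boldsymbol 1)\ge L-Cr. \tag{3.6}
$$
*In particular, $\max_\Omega|F|/\min_\Omega|F|\ge C^{-r}\kappa$. Here $C$ may also depend on $\varphi$.*

*Proof.* The hypothesis implies (3.1). Fix $H\ge H_0$ with $\varepsilon_H<\Theta-\varphi$. By Lemma 3.3(3), every regular point has $W<\Theta$. Consequently,
$$
\text{no regular point has }\delta_0\ne0\text{ and at least }d-1\text{ nonzero entries among }\delta_1,\dots,\delta_d. \tag{3.7}
$$
If there is no core, then $L\le Cr$, and Lemma 3.1 gives (3.6) for $t^*=(L-1)\boldsymbol 1$. So let $R\ge1$.

*Step 1: an extremal box.* Add the degenerate interval $I_{R+1}=\{L-1\}$, with $x_{R+1}=L-1$. Define an increasing sequence by
$$
\beta_1=0,\qquad\beta_{l+1}-\beta_l=\Lambda(x_{l+1}-y_l)+2D_1+2C_1+1 .
$$
By (3.4), $\beta_{R+1}\le Cr$.

Consider index vectors $\boldsymbol l$ with $1\le l_0\le R$ and $1\le l_i\le R+1$ for $i\ge1$. Let $\bar l=\max_{i\ge1}l_i$, and let $M(\boldsymbol l)$ be the maximum of $\Phi$ on $I_{l_0}\times\cdots\times I_{l_d}$. Choose $\boldsymbol l$ to maximize
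$$
M(\boldsymbol l)+2\sum_{i=1}^d\beta_{l_i}-|\beta_{l_0}-\beta_{\bar l}|. \tag{3.8}
$$
We claim that $\bar l=R+1$. Suppose instead that $\bar l\le R$, so that $\boldsymbol l$ indexes a box $\Pi$. Put $m=\max_\Pi\Phi_\Pi$, and call a face of $\Pi$ *low* if $\Phi_\Pi<m-2D_1$ on it.

*Step 2: low faces.* Raising a spatial index $l_i$ by one increases the part of (3.8) other than $M$ by at least $\beta_{l_i+1}-\beta_{l_i}$. By maximality, $M$ drops by at least this amount. Lemma 3.1 then gives $\Phi\le M(\boldsymbol l)-2D_1-2C_1-1$ on the face $t_i=y_{l_i}$. By Lemma 3.3(1), this face is low.

The same argument applies when $l_0$ is moved one step towards $\bar l$. Hence:

- every upper spatial face is low;
- the upper time face is low if $l_0<\bar l$;
- the lower time face is low if $l_0>\bar l$.

Let $v^-$ and $v^+$ be the two vertices with all spatial coordinates at their lower ends, and with time coordinates $x_{l_0}$ and $y_{l_0}$. All other vertices lie on low faces. Since $\Phi_\Pi$ is convex, it attains $m$ at $v^-$ or $v^+$.

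*Step 3: two cases.* Suppose first that $\Phi_\Pi(v^+)\ge m-D_1$. The upper time face is then not low, so $l_0\ge\bar l$. Take a regular point within distance $D$ of $v^+$, of type $(\gamma,j)$. Cores have length at least $6D_1>2D$, so its largest coordinate is the time coordinate, and $j=0$.

By Lemma 3.3(2), $f_\gamma(v^+)\ge m-2D_1$. The neighbouring vertex in each spatial direction lies on a low face, so $\gamma_i<0$ for all $i\ge1$. Also $f_\gamma(v^-)\le m$, which gives $\gamma_0(y_{l_0}-x_{l_0})\ge-2D_1$. Since $\gamma_0$ is an integer, $\gamma_0\ge0$. All entries of $\delta=\gamma+\boldsymbol e_0$ are therefore nonzero, contradicting (3.7).

Suppose next that $\Phi_\Pi(v^+)<m-D_1$. Then $\Phi_\Pi(v^-)=m$, the lower time face is not low, and $l_0\le\bar l$. Take a regular point, of type $(\gamma,j)$, in the cube
$$
v^-+[0,D]\times[2D,3D]^d .
$$
Some spatial coordinate of this point exceeds its time coordinate, so $j\ge1$. We have $f_\gamma(v^-)\ge m-D_1$, while $f_\gamma<m-D_1$ at every neighbouring vertex. Thus all entries of $\gamma$ are negative. All entries of $\delta=\gamma+\boldsymbol e_j$ except possibly $\delta_j$ are then nonzero, again contradicting (3.7).

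*Step 4: conclusion.* We have shown that $\bar l=R+1$. Let $t^*$ be a point where $M(\boldsymbol l)$ is attained. Comparing (3.8) with its value at the index vector $(1,\dots,1)$ gives
$$
\Phi(t^*)\ge\Phi(x_1\boldsymbol 1)-2d\beta_{R+1}\ge\Phi(\boldsymbol 1)-Cr .
$$
Since $\log s(e^{t^*})\ge L-1$ and $\log s(e^{\boldsymbol 1})=1+\log(d+1)$, this proves (3.6). ∎

### 3.3. Iteration counts

A large condition number alone does not give the right exponent for GMRES. We also need the preconditioned spectrum to be as wide as the time sector at almost every scale. Let $w(\lambda)$ be the angular measure of $F(\Omega)\cap\{|\xi|=e^\lambda\}$.

**Lemma 3.5.** *Let $a\in\mathcal R_r$ satisfy (3.1). Let $t^*\in J^{d+1}$ have $\max_{i\ge1}t_i^*=L-1$, and suppose that $\lambda_1=\Psi(\boldsymbol 1)<\lambda_2=\Psi(t^*)$. Then*
$$
\int_{\lambda_1}^{\lambda_2}(2\vartheta-w(\lambda))_+\,d\lambda\le Cr .
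$$

*Proof.* It suffices to show, for every $H\ge H_0$, that
$$
\big|\{\lambda\in[\lambda_1,\lambda_2]:w(\lambda)<2\vartheta-2\varepsilon_H\}\big|\le CHr. \tag{3.9}
$$
Indeed, the integral is then at most $\pi CH_0r+\sum_H2\varepsilon_H\,C(H+1)r$, with the sum over $H=H_0,H_0+1,\dots$. This is $O(r)$.

Fix $H$. If there is no core, then $L\le CHr$, and (3.9) follows from Lemma 3.1. Otherwise, for a box $\Pi$ let $U_\Pi$ be the set of values $\Psi_\Pi(t)$ at regular points with $\delta_0\ne0$. By Lemma 3.3(3),
$$
w\ge2\vartheta-2\varepsilon_H\quad\text{on }U_\Pi .
$$
The regular points of one type form a convex set, so $U_\Pi$ is a union of at most $(d+1)\#\Gamma$ intervals. We claim that
$$
|\Psi_\Pi(\ell)\setminus U_\Pi|\le CH \tag{3.10}
$$
for a segment $\ell\subset\Pi$ in each of the following two cases.

*Case (a): $\ell$ is parallel to the time axis.* Let $v'$ minimize $\Psi_\Pi$ on $\ell$, and let $v\in\ell$ satisfy $\Psi_\Pi(v)>\Psi_\Pi(v')+D_1$. Take a regular point of type $(\gamma,j)$ within distance $D$ of $v$. By Lemma 3.3(2),
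$$
f_\gamma(v)+v_j\ge\Psi_\Pi(v)-D_1>\Psi_\Pi(v')\ge f_\gamma(v')+v_j' .
$$
Hence $\delta_0\ne0$, and $\Psi_\Pi(v)$ is within $D_1$ of $U_\Pi$. So the interval $\Psi_\Pi(\ell)$, apart from its lowest piece of length $D_1$, lies within $D_1$ of a bounded number of intervals that make up $U_\Pi$. This gives (3.10).

*Case (b): $\ell$ is arbitrary, and the box has $l_0=\max_{i\ge1}l_i$.* Take any $v\in\Pi$. Move its spatial coordinates by at most $3D_1$ each, within $\Pi$, so that their maximum $x$ lies in $[x_{l_0}+3D_1,\,y_{l_0}-3D_1]$. This changes $\Psi_\Pi$ by at most $CH$.

On the full time segment through the new point, $\Psi_\Pi$ is a convex function plus $\max(t_0,x)$. Its second difference at $t_0=x$ with step $3D_1$ is at least $3D_1$. Its oscillation on the segment is therefore at least $3D_1/2$. By the argument in (a), every value on that segment lies within $3D_1$ of $U_\Pi$. Hence all of $\Psi_\Pi(\Pi)$ lies within $CH$ of $U_\Pi$, and (3.10) follows.

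It remains to join $\boldsymbol 1$ to $t^*$ by segments of these two kinds. Move each coordinate of $t^*$ to the nearest point of a core, and call the result $\tilde t$. One spatial coordinate of $\tilde t$ equals $y_R$. Start at $x_1\boldsymbol 1$ and follow the diagonal to $y_R\boldsymbol 1$. Then move the spatial coordinates, one at a time, to those of $\tilde t$. Finally move the time coordinate.

By (3.4) and Lemma 3.1, the values of $\Psi$ on this path cover $[\lambda_1,\lambda_2]$ up to measure $CHr$. The parts of the path outside the boxes have total length at most $CHr$, so their image has measure at most $CHr$. The rest consists of at most $(d+2)R$ segments, each falling under (a) or (b). On each of them, the intervals $\Psi(\ell)$ and $\Psi_\Pi(\ell)$ differ by measure at most $2C_1$. Summing (3.10) proves (3.9). ∎

**Theorem 3.6.** *Assume (2.1). There is $C=C(d,\vartheta,\theta)$ such that the following hold for all $r\ge1$ and all $a\in\mathcal R_r$.*

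1. *If $\Theta>\pi$, then*
$$
\mathrm{IT_G}(a)\ge C^{-r}\kappa^{\pi/(2\pi-2\vartheta)}\qquad\text{and}\qquad\frac{\mathrm{IT_G}(1)}{\mathrm{IT_G}(a)}\le C^r .
$$
2. *If $\Theta>\pi/2$, then $\mathrm{IT_S}(a)\ge C^{-r}\kappa$.*

*Proof.* (1) Suppose that $k=\mathrm{IT_G}(a)$ is finite, and let $p$ be a corresponding polynomial. Then (3.1) holds, so Theorem 3.4 applies with $\varphi=\pi$. Put $\lambda_1=\Psi(\boldsymbol 1)$ and $\lambda_2=\Psi(t^*)$, so that $\lambda_2-\lambda_1\ge L-Cr$. If $\lambda_2-\lambda_1\le1$, then $\kappa\le C^r$ and the bound follows from $k\ge1$.

Otherwise let $E=F(\Omega)$ and $\rho=\max_E|\xi|$. The set $E$ is a continuum of diameter at least $\rho/2$, and it meets every circle of radius between $e^{\lambda_1}$ and $e^{\lambda_2}$. We have $\log|2p|\le0$ on $E$. By Lemma 2.3(2), $\log|2p|\le k\log16$ on $|\xi|=\rho$. Since $p(0)=1$, the two-constants theorem and Lemma 2.3(3) give
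$$
\log2\le Ck\exp\Big(-\int_{\lambda_1}^{\lambda_2-1}\frac{\pi\,d\lambda}{2\pi-w(\lambda)}\Big).
$$
Because $2\vartheta\le\pi$, the integrand is at least $\eta(\vartheta)-(2\vartheta-w)_+/\pi$. By Lemma 3.5 the integral is at least $\eta(\vartheta)L-Cr$. This proves the first inequality, and (2.2) gives the second.

(2) Suppose that $k=\mathrm{IT_S}(a)$ is finite. On $\Omega$ we then have $\operatorname{Re}F>0$ and
$$
\frac1{2k}\le1-2^{-1/k}\le|F|\le2 .
$$
Theorem 3.4 applies with $\varphi=\pi/2$ and gives $4k\ge C^{-r}\kappa$. ∎

**Remark 3.7.** For fixed $r$, the order in part (1) is attained by $a=1$. If $\vartheta<\pi/2$, the order in part (2) is attained by the damped Richardson iteration, by Lemma 2.4.

## 4. Accelerating GMRES below the threshold

In this section we show that neither threshold in Theorem 3.6 can be lowered, and that the dependence on $r$ in part (1) must be exponential. Write $z'=(z_1,\dots,z_d)$ and $S=z_1+\cdots+z_d$. On $\Sigma_\theta^d$ we have $\operatorname{Re}S\ge\cos\theta\sum_{i\ge1}|z_i|$.

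### 4.1. Two auxiliary estimates

The first lemma bounds the argument of a Douglas product. It is closely related to the stability analysis in [7].

**Lemma 4.1.** *For $u\in\Sigma_\vartheta$, $v\in\Sigma_\theta$ and $z'\in\Sigma_\theta^d$,*
$$
|\arg(u+v)-\arg(1+u)-\arg(1+v)|\le\vartheta, \tag{4.1}
$$
$$
\Big|\arg S-\sum_{i=1}^d\arg(1+z_i)\Big|\le(d-1)\theta. \tag{4.2}
$$

*Proof.* Both expressions are continuous on connected sets and vanish at positive real points. It is therefore enough to bound the arguments of suitable factors. The identity
$$
\frac{(1+u)(1+v)}{u+v}=1+\frac1{u+v}+\frac1{u^{-1}+v^{-1}}
$$
shows that this quotient lies in $\Sigma_\vartheta$, which proves (4.1). It lies in $\Sigma_\theta$ if $u,v\in\Sigma_\theta$.

For $u,v\in\Sigma_\theta$ we also have
$$
\frac{1+u+v}{(1+u)(1+v)}=1-e^{-y},\qquad y=\int_0^1\Big(\frac1{u+x}+\frac1{v+x}\Big)dx\in\Sigma_\theta .
$$
Write $y=y_1+\mathrm iy_2$. Then
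$$
\frac{|\operatorname{Im}(1-e^{-y})|}{\operatorname{Re}(1-e^{-y})}\le\frac{|y_2|}{e^{y_1}-1}\le\frac{|y_2|}{y_1},
$$
so this quotient lies in $\Sigma_\theta$ too. With $S_j=z_2+\cdots+z_j$,
$$
\frac{S}{\prod_{i=1}^d(1+z_i)}=\frac{z_1+S_d}{(1+z_1)(1+S_d)}\prod_{j=3}^d\frac{1+S_{j-1}+z_j}{(1+S_{j-1})(1+z_j)} .
$$
The right side has $d-1$ factors, each in $\Sigma_\theta$. This proves (4.2). ∎

The second lemma approximates $S/(1+S)$ by directional solves, at a cost independent of $\kappa$. For $N\ge2$ put
$$
E_N(z')=\prod_{i=1}^d(1+z_i/N)^{-N}.
$$
On $\Sigma_\theta^d$,
$$
|E_N(z')|\le(1+\operatorname{Re}S/N)^{-N}\le(1+\operatorname{Re}S/2)^{-2}. \tag{4.3}
$$

**Lemma 4.2.** *For every $\varepsilon>0$ there is a finite sum $h(z')=\sum_jw_j\big(1-E_N(x_jz')\big)$, with $w_j,x_j>0$, such that*
$$
\Big|h(z')\frac{1+S}{S}-1\Big|\le\varepsilon\qquad\text{on }\Sigma_\theta^d .
$$

*Proof.* Use the norm $\|f\|=\sup_{\Sigma_\theta^d}|f|/\min(1,|S|)$. Since $|S/(1+S)|\ge\min(1,|S|)/2$, it suffices to approximate
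$$
\frac S{1+S}=\int_0^\infty e^{-x}(1-e^{-xS})\,dx
$$
in this norm. The map $x\mapsto1-e^{-xS}$ is norm-continuous on $(0,\infty)$, with norm at most $2+x$. Hence finite Riemann sums approximate the integral.

It remains to check that $\|E_N(xz')-e^{-xS}\|\to0$ as $N\to\infty$, for fixed $x$. On any set where $|S|$ is bounded, $\log E_N(xz')=-xS+O(|S|^2/N)$. For large $|S|$ both functions are small, uniformly in $N$, by (4.3). ∎

### 4.2. A multishift preconditioner

Fix $h$ from Lemma 4.2, and let $r_0$ be the number of solves per direction needed to apply it. For an integer $\nu\ge1$ take the shifts $\sigma_l=\kappa^{l/\nu}$, $l=0,\dots,\nu$. Define $a=a_1a_2$, where
$$
a_1=\sum_{l=0}^\nu\frac1{\sigma_l}\prod_{i=1}^d\frac{\sigma_l}{\sigma_l+z_i},\qquad
a_2=\sum_{l=0}^\nu h(z'/\sigma_l)\,\frac{\sigma_l}{\sigma_l+z_0}. \tag{4.4}
$$
The first factor plays the role of $1/S$ and the second that of $S/s$. Applying $a(Z)$ takes at most $(\nu+1)(r_0+1)$ solves per direction, all with positive shifts.

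**Theorem 4.3.** *Assume (2.1). There is $C=C(d,\vartheta,\theta)$ such that the following hold.*

1. *If $\Theta<\pi$, then for every $r\ge1$ some $a\in\mathcal R_r$ satisfies $\mathrm{IT_G}(a)\le C(r\kappa^{1/r})^C$.*
2. *If $\Theta<\pi/2$, the same holds with $\mathrm{IT_S}$ in place of $\mathrm{IT_G}$.*
3. *For any value of $\Theta$, there are $r\le C\log\kappa$ and $a\in\mathcal R_r$ with $\mathrm{IT_G}(a)\le C(\log\kappa)^2$.*

*In each case $a$ has real coefficients and can be applied with at most $r$ shifted solves per direction.*

*Proof.* We use an elementary fact about sums. Suppose that complex numbers have arguments in $[-\varphi,\varphi]$ that differ pairwise by at most $\varphi'<\pi$. Then their sum has an argument in $[-\varphi,\varphi]$, and its modulus is at least $\cos(\varphi'/2)$ times the sum of their moduli.

Write $F=F_1F_2$, with $F_1=Sa_1$ and $F_2=sa_2/S$. By Lemma 4.2,
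$$
F_2=\sum_{l=0}^\nu\frac{\sigma_l(z_0+S)}{(\sigma_l+z_0)(\sigma_l+S)}(1+\epsilon_l),\qquad|\epsilon_l|\le\varepsilon .
$$
Take $\varepsilon\le1/2$ and put $\varepsilon'=\arcsin\varepsilon$. By (4.1), each term has argument at most $\vartheta+\varepsilon'$ in absolute value. For $\sigma>0$, the number $\arg(\sigma+u)$ lies between $0$ and $\arg u$. The arguments of two terms therefore differ by at most $\vartheta+\theta+2\varepsilon'$, which is less than $\pi$ for small $\varepsilon$.

Each term has modulus at most $3$. On $\Omega$ we have $|s|\ge c\max_i|z_i|$, because $\vartheta+\theta<\pi$. So the term with the least $l$ such that $\sigma_l\ge\max_i|z_i|$ has modulus at least $c\kappa^{-1/\nu}$. It follows that
$$
|\arg F_2|\le\vartheta+\varepsilon',\qquad c\kappa^{-1/\nu}\le|F_2|\le C\nu\qquad\text{on }\Omega. \tag{4.5}
$$

Now let $\Theta<\pi$. By (4.2), the terms of $F_1$ have arguments at most $(d-1)\theta$ in absolute value. These arguments differ pairwise by at most $d\theta\le\Theta<\pi$. Each term has modulus at most $d$. The term with the least $l$ such that $\sigma_l\ge\max_{i\ge1}|z_i|$ has modulus at least $c\kappa^{-1/\nu}$. Combining this with (4.5) gives
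$$
|\arg F|\le\Theta+\varepsilon',\qquad\frac{\max_\Omega|F|}{\min_\Omega|F|}\le C\nu^2\kappa^{2/\nu}.
$$

Choose $\varepsilon$ so that $\Theta+\varepsilon'<\pi$ in case (1), and $\Theta+\varepsilon'<\pi/2$ in case (2). This fixes $r_0$. If $r\ge2(r_0+1)$, take $\nu=\lfloor r/(r_0+1)\rfloor-1$ and apply Lemma 2.4. For smaller $r$, a constant $a$ satisfies the claimed bound once $C$ is large enough. This proves (1) and (2).

For (3), take $\nu=\lceil\log\kappa\rceil$ in $a_2$, and replace $a_1$ by
$$
\tilde a_1=\Delta\sum_jx_jE_N(x_jz'),\qquad x_j=e^{j\Delta}\in\Big[\frac1{Xd\kappa},\frac X{\cos\theta}\Big],
$$
where $j$ runs over integers, $0<\Delta\le1$ and $X>1$. By (4.3), the $j$-th term of $S\tilde a_1$ has modulus at most $C\Delta\min(x_j|S|,\,1/(x_j|S|))$. The terms with $x_j|S|\notin[1/X,X]$ thus contribute $O(1/X)$. As $\Delta\to0$ and $N\to\infty$, the sum of the other terms tends, uniformly in $z'$ and $\kappa$, to
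$$
\int_{1/(X|S|)}^{X/|S|}Se^{-xS}\,dx=1+O(1/X).
$$

We can therefore fix $X,\Delta,N$, independently of $\kappa$, so that $|S\tilde a_1-1|\le\varepsilon$ on $\Omega$. Applying $\tilde a_1a_2$ takes $O(\log\kappa)$ solves per direction. For small $\varepsilon$, (4.5) gives $|\arg F|\le3\pi/4$ and $c\le|F|\le C\log\kappa$. Lemma 2.4, with $\eta(3\pi/4)=2$, completes the proof. ∎

By part (3), the factor $C^{-r}$ in Theorem 3.6(1) cannot be replaced by $e^{-o(r)}$.

## 5. Examples

In this section we take $\vartheta=\pi/2$, as in Remark 2.2. Then GMRES without a preconditioner needs $O(\kappa)$ steps, and $\Theta>\pi/2$ for every $\theta>0$. Table 1 lists what Theorems 3.6 and 4.3 give for the best $a\in\mathcal R_r$, with $r$ fixed and $\kappa\to\infty$. The entries are worst cases over the classes of Section 2, not predictions for particular test matrices.

**Table 1.** Iteration counts of the best directional method, for $\vartheta=\pi/2$ and $0<\theta<\pi/2$.

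| Structure of the TDLS | $d$ | Stationary iteration | GMRES, at most $\kappa^{O(1/r)}$ | GMRES, order $\kappa$ |
|---|---|---|---|---|
| Separable 2D equation, or differential Sylvester equation | 2 | at least order $\kappa$ | all $\theta$ | none |
| Separable 3D equation | 3 | at least order $\kappa$ | $\theta<\pi/4$ | $\theta>\pi/4$ |
| Differential Sylvester equation with separable 2D coefficients, fully split | 4 | at least order $\kappa$ | $\theta<\pi/6$ | $\theta>\pi/6$ |

The first row separates the two uses of a splitting. A three-direction version of MSKP, used as a solver, cannot improve on the order of unpreconditioned GMRES for any choice of parameters. Used inside GMRES, the preconditioner (4.4) makes the exponent arbitrarily small. In the last row with $\theta>\pi/6$, even the use as a preconditioner gains only a bounded factor.

The experiments in [1] solve with the whole spatial matrix. They belong to the case $d=1$, to which our lower bounds do not apply.

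## 6. Conclusion and future work

We have studied how far Kronecker product splitting can be improved by splitting space and tuning all parameters, in the worst case over normal matrices with spectra in truncated sectors. The answer depends on $\Theta=\vartheta+(d-1)\theta$. Below $\pi$, a bounded number of shifted solves reduces the GMRES count to an arbitrarily small power of $\kappa$. Above $\pi$, a preconditioner with $r$ operations per direction gains at most a factor $C^r$. For the stationary iteration the transition is at $\pi/2$.

Several questions remain. The first is the behaviour exactly at the thresholds. The second is the threshold when the spatial directions have different angles. The third concerns methods outside our model, such as preconditioners that change during the iteration or are fitted to individual eigenvalues.
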